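\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CalErr}{\mathrm{Cal}_{\ell^2}}
\newcommand{\Rad}{\mathfrak{R}}

\title{Venn and Venn-Abers Calibration without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Venn calibration is meant to make predictions reliable in both small and large samples. For general losses, van der Laan and Alaa showed that the Venn prediction set always contains a marginally calibrated prediction, and that the models generating it become conditionally calibrated, at rate $k\log(n/k)/n$ with $k$ adaptive bins and $n^{-2/3}$ with isotonic regression. We give a short, self-contained proof of this whole guarantee. The marginal statement takes one identity. Both rates follow from a single reduction to a random walk, after which we count partitions in the first case and bound the probability of crossing a line in the second. The proof uses no covering numbers, chaining, or peeling. It loses no logarithmic factor and gives explicit bounds in expectation at every sample size.
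\end{abstract}

\section{Introduction}

A prediction is calibrated when it can be taken at face value: given the prediction, the derivative of the loss has mean zero. Histogram binning and isotonic regression \citep{zadrozny2001,zadrozny2002} enforce this property on the calibration sample. \textit{Venn} and \textit{Venn-Abers} predictors \citep{vovk2003,vovk2014,vdl2024} carry it over to a new observation by refitting the calibrator once for each candidate outcome.

\citet{vdl2025} developed these methods for general losses. Their main guarantee has two halves. The \textit{marginal} half (their Theorems 3.1 and 3.3) says that one of the refitted predictions is exactly calibrated on average over the data. The \textit{conditional} half (their Theorems 3.2 and 3.4) bounds the calibration error of each refitted model given the data. Nearly all of the difficulty lies in the second half. Its proof, which extends \citet{vdl2023}, starts from entropy bounds for step functions, monotone functions, and functions of bounded variation. It transfers these bounds to products and Lipschitz images, applies the chaining-based local maximal inequality of \citet{vdv2011}, and ends with a peeling argument. For binary outcomes, \citet{rossellini2026} give a direct argument based on Bernstein's inequality. It needs no variation assumption, but its $\ell^1$ rate is $n^{-1/6}\sqrt{\log n}$, whereas the theorem considered here implies $n^{-1/3}$.

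\medskip
\noindent\textbf{Our Contributions.} We prove all four theorems, with Ville's inequality for nonnegative supermartingales as the only maximal inequality. For the marginal half, we shorten the known exchangeability argument and claim no new idea. The substantive simplification is in the conditional half, and it comes from two observations. First, the fundamental theorem of calculus separates the fitted calibrator from the loss, which leaves a linear problem about random signs. Second, a sequence of bounded variation is a superposition of intervals, and the sums of the signs over all intervals are controlled by line-crossing probabilities. These observations replace the entropy bounds and the chaining, while the offset symmetrization of \citet{liang2015} replaces the peeling.

\section{Preliminaries for Venn calibration}

\subsection{Notation}

Observations $Z=(X,Y)\in\mathcal X\times\mathcal Y$ have law $P$. The model $f:\mathcal X\to\R$ is fixed, and we write $T:=f(X)$ and $T_i:=f(X_i)$. The loss $\ell(c,z)$ is differentiable in the prediction $c\in\R$, with derivative $\partial\ell(c,z)$; it need not be convex. The calibration set is $\mathcal C_n=\{Z_i\}_{i=1}^n$, with empirical law $P_n$, and $Z_{n+1}$ is a new observation. We write $Ph:=\int h\,dP$ and $[n]:=\{1,\dots,n\}$. A function of $T$ is also regarded as a function of $Z$.

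\subsection{Venn prediction sets and calibration error}

A calibrator maps a dataset, measurably and without regard to its order, to a refined model. Let $f_n^{(x,y)}$ be its output on the augmented dataset $\mathcal C_n\cup\{(x,y)\}$, where repeated points are counted with multiplicity. The \textit{Venn prediction set} at $x$ is $\{f_n^{(x,y)}(x):y\in\mathcal Y\}$, and the \textit{oracle} model is $f_{n+1}^*:=f_n^{(X_{n+1},Y_{n+1})}$. The conditional calibration error of a model $\widehat f$ built from $\mathcal C_n$ is
\[
\CalErr(\widehat f):=E_P\Big[\big\{E_P[\partial\ell(\widehat f(X),Z)\mid \widehat f(X),\mathcal C_n]\big\}^2\;\Big|\;\mathcal C_n\Big],
\]
where $Z\sim P$ is independent of $\mathcal C_n$.

\section{Calibration guarantees for general losses}

Conditions and theorems in this section are numbered as in \citet{vdl2025}. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Venn calibration with adaptive bins}

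The marginal guarantee uses three conditions. The second relaxes the original requirement of a finite second moment.

\begin{enumerate}[label=\textbf{C\arabic*)},ref=C\arabic*,series=cond]
\item \textit{Exchangeability:} The law of $(Z_1,\dots,Z_{n+1})$ is permutation invariant. \label{c:exch}
\item \textit{Integrability:} $\E|\partial\ell(f_{n+1}^*(X_{n+1}),Z_{n+1})|<\infty$. \label{c:int}
\item \textit{In-sample calibration:} Almost surely, the model $\widehat f$ fitted to the augmented dataset $\mathcal D$ under consideration satisfies \label{c:cal}
\[
\sum_{z'=(x',y')\in\mathcal D}\ind\{\widehat f(x')=c\}\,\partial\ell(c,z')=0\qquad\text{for all }c\in\R.
\]
\end{enumerate}

\begin{theorem}[Marginal guarantee for Venn calibration]\label{thm:marg}
Assume \ref{c:exch}--\ref{c:cal}. Then $f_{n+1}^*(X_{n+1})$ belongs to the Venn prediction set at $X_{n+1}$, and
\[
\E\big[\partial\ell(f_{n+1}^*(X_{n+1}),Z_{n+1})\mid f_{n+1}^*(X_{n+1})\big]=0\quad\text{almost surely.}
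\]
\end{theorem}

The original proof tests the in-sample equations against the conditional mean itself, which calls for a second moment. For the squared error loss, \citet{gavrilopoulos2026} need only a first moment, and argue through the conditional law of an observation given the empirical measure. We test against indicators, so that the conclusion is the definition of conditional expectation. A counterpart for predictive distributions appears in \citet{allen2025}.

For the conditional guarantee, fix $(x,y)$ and suppose that $f_n^{(x,y)}=\widehat\theta\circ f$ for a data-dependent $\widehat\theta:\R\to\R$. Condition \ref{c:cal}, a standing assumption on the calibrator in \citet{vdl2025}, now refers to $\mathcal C_n\cup\{(x,y)\}$.

\begin{enumerate}[label=\textbf{C\arabic*)},ref=C\arabic*,resume=cond]
\item \textit{Independence:} The observations are i.i.d.\ with law $P$. \label{c:iid}
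\item \textit{Boundedness:} For a constant $M>0$, almost surely, $|\widehat\theta(T)|\le M$ and $|\partial\ell(\widehat\theta(T),Z)|\le M$ for $P$-almost every $Z$. \label{c:bdd}
\item \textit{Lipschitz derivative:} For a constant $L>0$, each map $c\mapsto\partial\ell(c,z)$ is $L$-Lipschitz. \label{c:lip}
\item \textit{Number of bins:} For a deterministic $k=k(n)\in[n]$, some partition of $\R$ into at most $k$ intervals makes $\widehat\theta$ constant on each interval. \label{c:bins}
\end{enumerate}

The partition may depend on the data in any way. Our bounds involve the finite constants
\[
K:=2M(1+2L),\qquad D:=\max_{|c|\le M}|\partial\ell(c,(x,y))|.
\]

\begin{theorem}[Conditional guarantee for Venn calibration]\label{thm:bins}
Assume \ref{c:cal}--\ref{c:bins}. Then
\[
\E\,\CalErr(f_n^{(x,y)})\le 16K^2\,\frac{k\log(4n/k)}{n}+\frac{2MD}{n}.
\]
\end{theorem}

Markov's inequality gives the original rate $O_p(k\log(n/k)/n)$ whenever $\limsup k/n<1$. In \ref{c:bins} we count constant segments, as the original proof does, although the original condition is worded in terms of distinct values. Appendix~\ref{app:bins} shows that the original statement is false unless both of these readings are adopted.

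\subsection{Venn-Abers calibration}

Venn-Abers calibration takes $\widehat\theta$ to minimize the total loss of $\theta\circ f$ on the augmented dataset over nondecreasing step functions $\theta$. As usual, the minimizer has finitely many steps and is selected without regard to the order of the data. This calibrator satisfies \ref{c:cal} automatically.

\begin{theorem}[Marginal guarantee for Venn-Abers]\label{thm:vamarg}
For Venn-Abers calibration, \ref{c:exch} and \ref{c:int} imply the conclusions of Theorem~\ref{thm:marg}.
\end{theorem}

For the conditional guarantee, a bound on variation takes the place of the bound on the number of bins.

\begin{enumerate}[label=\textbf{C\arabic*)},ref=C\arabic*,resume=cond]
\item \textit{Bounded variation:} For a constant $B$, almost surely, $m(t):=E_P[\partial\ell(\widehat\theta(T),Z)\mid T=t,\mathcal C_n]$ has total variation at most $B$. \label{c:tv}
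\end{enumerate}

\begin{theorem}[Conditional guarantee for Venn-Abers]\label{thm:iso}
For Venn-Abers calibration, \ref{c:iid}--\ref{c:lip} and \ref{c:tv} imply
\[
\E\,\CalErr(f_n^{(x,y)})\le 10\left\{\frac{K^2(B+4M)}{n}\right\}^{2/3}+\frac{2MD}{n}.
\]
In particular, $\CalErr(f_n^{(x,y)})=O_p(n^{-2/3})$.
\end{theorem}

\section{Conditional calibration via random walks}

Once the sample is sorted by $T$, both conditional theorems become statements about independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$. For $\mathcal V\subset\R^n$, define
\[
\Rad(\mathcal V):=\sup_{w\in[-1,1]^n}\E\sup_{v\in\mathcal V}\sum_{i=1}^n\big(\varepsilon_iw_iv_i-v_i^2\big).
\]
This is a weighted form of the offset Rademacher complexity of \citet{liang2015}. Let $\mathcal V_k$ be the set of vectors that are constant on each block of some partition of $[n]$ into $k$ nonempty intervals. Let $\mathcal W_b:=\{v\in\R^n:J(v)\le b\}$, where
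\[
J(v):=\sum_{i=0}^n|v_{i+1}-v_i|,\qquad v_0:=v_{n+1}:=0.
\]

\begin{lemma}[Random walk bounds]\label{lem:walk}
For $k\in[n]$ and $b>0$,
\[
\text{\rm(a)}\quad\Rad(\mathcal V_k)\le k\log(4n/k),
\qquad\qquad
\text{\rm(b)}\quad\Rad(\mathcal W_b)\le\tfrac32\,b^{2/3}n^{1/3}.
\]
\end{lemma}

Bounds of these orders are known, and part (a) is a standard counting argument. For part (b), we assign to each index $i$ the least slope $S_i\ge0$ such that the signed sum over every interval $I\ni i$ is at most $2\lambda+S_i|I|$ in absolute value. Only $\sum_iS_i^2$ enters the final bound. We never take a maximum over $i$, which is why no logarithm appears.

Maxima of local averages have been used to avoid entropy before, by \citet{zhang2002} for isotonic regression and by \citet{chatterjee2024} for total variation denoising. Our $S_i$ is a close relative of the noise term in the latter work. Those papers analyze a particular estimator through its min-max formula, whereas we use the slopes to control all of $\mathcal W_b$ at once. The order $n/\lambda^2$ that we obtain for $\E\sum_iS_i^2$ matches the energy of the Brownian taut string studied by \citet{lifshits2015}.

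\section*{Impact Statement}

This work simplifies the analysis of existing calibration methods and does not change how they are used.

\appendix

\section{Background on the number of bins}\label{app:bins}

This appendix justifies our reading of the original Theorem 3.2 and is not used in the proofs. Take the squared error loss, let $T$ be uniform on $[0,1]$, let $Y$ be an independent uniform sign, and impute $y=1$. Let $\widehat\theta(t)$ be the outcome of the point in the augmented dataset whose prediction is nearest to $t$. All in-sample residuals vanish and \ref{c:cal}--\ref{c:lip} hold. Although $\widehat\theta$ takes at most two values, $\CalErr=4$. Thus $k$ must count segments rather than values.

The same fit has $1+\mathrm{Binomial}(n,1/2)$ segments. Replace it by the augmented sample mean whenever this number exceeds $k$, so that \ref{c:bins} holds. Along any sequence with $k/n\to1$, we still have $\CalErr=4$ with probability tending to one, while $k\log(n/k)/n\to0$. Thus the original rate requires $\limsup k/n<1$.

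\section{Proofs}\label{app:proofs}

\subsection{Proofs for marginal calibration}

\begin{proof}[Proof of Theorem~\ref{thm:marg}]
Membership follows by taking $y=Y_{n+1}$. Put $V_i:=f_{n+1}^*(X_i)$ and $R_i:=\partial\ell(V_i,Z_i)$. The fit is symmetric in the data, so the pairs $(V_i,R_i)$ share one law by \ref{c:exch}. Hence, by \ref{c:int} and \ref{c:cal}, every Borel set $A$ satisfies
\[
\E\big[\ind\{V_{n+1}\in A\}R_{n+1}\big]=\frac1{n+1}\,\E\sum_{i:\,V_i\in A}R_i=0.
\]
This is the definition of $\E[R_{n+1}\mid V_{n+1}]=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vamarg}]
Moving one of the finitely many levels of $\widehat\theta$ slightly up or down keeps it nondecreasing. The derivative of the total loss with respect to that level therefore vanishes. This is \ref{c:cal}, so Theorem~\ref{thm:marg} applies.
\end{proof}

\subsection{Proofs for random walks}

We use the inequality of \citet{ville1939}: a nonnegative supermartingale started at $1$ reaches a level $u>0$ with probability at most $1/u$.

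\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Fix $w$, and put $\xi_i:=\varepsilon_iw_i$ and $\xi(I):=\sum_{i\in I}\xi_i$. For all real $s$, we have $\E e^{s\xi_i}\le\cosh s\le e^{s^2/2}$.

(a) For a fixed partition $\pi$, maximizing over the value on each block gives $U_\pi:=\sum_{I\in\pi}G_I^2/4$, where the $G_I:=\xi(I)/\sqrt{|I|}$ are independent. Averaging $\E e^{sG_I}\le e^{s^2/2}$ over a centered normal $s$ of variance $1/2$ gives $\E e^{G_I^2/4}\le\sqrt2$. There are $\binom{n-1}{k-1}\le(en/k)^k$ partitions, so Jensen's inequality yields
\[
\E\max_\pi U_\pi\le\log\sum_\pi\E e^{U_\pi}\le k\log(\sqrt2\,en/k)\le k\log(4n/k).
\]

(b) Fix $\lambda>0$. With $I$ ranging over the intervals of $[n]$, define
\[
S_i:=\max_{I\ni i}\frac{(|\xi(I)|-2\lambda)_+}{|I|},
\qquad\text{so that}\qquad
|\xi(I)|\le2\lambda+\sum_{i\in I}S_i\quad\text{for every }I.
\]
Given $v$ and $s>0$, let $\mathcal I_s$ consist of the maximal intervals of $\{i:v_i>s\}$ and those of $\{i:v_i<-s\}$. The path $v_0,\dots,v_{n+1}$ crosses the levels $\pm s$ a total of $2|\mathcal I_s|$ times, so $\int_0^\infty2|\mathcal I_s|\,ds=J(v)$. This is the discrete coarea formula. Since $v_i=\int_0^\infty(\ind\{v_i>s\}-\ind\{v_i<-s\})\,ds$,
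\begin{equation}\label{eq:coarea}
\sum_i\xi_iv_i\le\int_0^\infty\sum_{I\in\mathcal I_s}|\xi(I)|\,ds
\le\lambda J(v)+\sum_iS_i|v_i|
\le\lambda J(v)+\sum_i\Big(v_i^2+\frac{S_i^2}4\Big).
\end{equation}

It remains to bound $\E S_i^2$. If $S_i>a>0$, then $|\xi(I)|>2\lambda+a|I|$ for some $I\ni i$. Split $I$ just before $i$. One of the four walks with increments $\pm(\xi_i,\xi_{i+1},\dots)$ or $\pm(\xi_{i-1},\xi_{i-2},\dots)$ must then satisfy $W_j>\lambda+aj$ at some step $j$. For each of these walks, $\exp(2aW_j-2a^2j)$ is a nonnegative supermartingale started at $1$, and at such a step it exceeds $e^{2a\lambda}$. By Ville's inequality,
\[
\mathbb P(S_i>a)\le4e^{-2a\lambda},
\qquad\text{hence}\qquad
\E S_i^2\le\int_0^\infty8a\,e^{-2a\lambda}\,da=\frac2{\lambda^2}.
\]
Now \eqref{eq:coarea} gives $\Rad(\mathcal W_b)\le\lambda b+n/(2\lambda^2)$. Take $\lambda=(n/b)^{1/3}$.
\end{proof}

\subsection{Proofs for conditional calibration}

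\begin{proof}[Proof of Theorems~\ref{thm:bins} and~\ref{thm:iso}]
In both cases $\widehat\theta$ takes finitely many values and \ref{c:cal} holds (for Venn-Abers, by the proof of Theorem~\ref{thm:vamarg}). We abbreviate $\CalErr(f_n^{(x,y)})$ to $\CalErr$.

\medskip\noindent\textit{Step 1: The error function.}
As in \citet{vdl2025}, we test \ref{c:cal} against the calibration error itself. Let $c_1<\dots<c_p$ be the values that $\widehat\theta(T)$ takes with positive $P$-probability, and put
\[
g(c_j):=E_P[\partial\ell(c_j,Z)\mid\widehat\theta(T)=c_j,\mathcal C_n].
\]
By \ref{c:bdd}, $|c_j|\le M$ and $|g(c_j)|\le M$. Extend $g$ to $[-M,M]$ by its value at the nearest $c_j$, with ties going left, and set $g=0$ elsewhere. Let $\widehat\gamma:=g\circ\widehat\theta$. The tower property and \ref{c:cal} give, respectively,
\begin{equation}\label{eq:basic}
\CalErr=P\widehat\gamma^2=P\big[\widehat\gamma\,\partial\ell(\widehat\theta,\cdot)\big],
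\qquad
P_n\big[\widehat\gamma\,\partial\ell(\widehat\theta,\cdot)\big]\le\frac{MD}n,
\end{equation}
where $MD$ bounds the term contributed by $(x,y)$. Keeping $\widehat\gamma$ fixed, clip $\widehat\theta$ to $[-M,M]$. This preserves \eqref{eq:basic}, because $\widehat\gamma$ vanishes wherever $\widehat\theta$ changes.

The pair $(\widehat\theta,\widehat\gamma)$ now lies almost surely in the deterministic class $\mathcal H$ of all pairs $\theta,\gamma:\R\to[-M,M]$ such that:
\begin{itemize}
\item for Theorem~\ref{thm:bins}, $\theta$ and $\gamma$ are constant on the cells of a common partition into at most $k$ intervals;
\item for Theorem~\ref{thm:iso}, $\theta$ is nondecreasing and $\gamma$ has total variation at most $B+2M$.
\end{itemize}
Only the variation bound needs checking. In the isotonic case, $g(c_j)=E\,m(\tau_j)$, where $\tau_j$ has the law of $T$ conditioned on the $j$th level interval used to define $g$. These intervals are ordered, so $\tau_1<\dots<\tau_p$, and \ref{c:tv} gives
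\[
\sum_j|g(c_{j+1})-g(c_j)|\le E\sum_j|m(\tau_{j+1})-m(\tau_j)|\le B.
\]
The jumps of $g$ at $\pm M$ add at most $2M$, and composing $g$ with a monotone map does not increase its variation.

\medskip\noindent\textit{Step 2: Symmetrization.}
For $(\theta,\gamma)\in\mathcal H$, put $Q:=\gamma^2/4$ and $F:=\gamma\,\partial\ell(\theta,\cdot)-Q$, with hats for the fitted pair. By \eqref{eq:basic},
\[
\tfrac12\CalErr\le\frac{MD}n+(P-P_n)\widehat F-(P+P_n)\widehat Q.
\]
In expectation, $P$ may be replaced by the empirical law of an independent sample $Z_1',\dots,Z_n'$. We then take the supremum over $\mathcal H$. Swapping $Z_i$ and $Z_i'$ preserves the joint law, negates the difference of the $F$ terms, and fixes the sum of the $Q$ terms. Therefore
\begin{align}
\frac n2\,\E\,\CalErr-MD
&\le\E\sup_{\mathcal H}\sum_i\big[\varepsilon_i\{F(Z_i')-F(Z_i)\}-Q(Z_i')-Q(Z_i)\big]\notag\\
&\le2\,\E\sup_{\mathcal H}\sum_i\big[\varepsilon_iF(Z_i)-Q(Z_i)\big].\label{eq:sym}
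\end{align}
These suprema are measurable. Indeed, the possible values of $(\theta,\gamma)$ at finitely many points depend only on the ordering and ties of those points, and by continuity a countable dense set of such values suffices.

\medskip\noindent\textit{Step 3: Removing the loss.}
By \ref{c:bdd} and \ref{c:lip}, $|\partial\ell(-M,z)|\le M+2LM$ for $P$-almost every $z$, and hence almost surely at every $Z_i$. Let $\partial^2\ell(c,z):=\limsup_{j\to\infty}j\{\partial\ell(c+1/j,z)-\partial\ell(c,z)\}$, a jointly measurable function with values in $[-L,L]$. The fundamental theorem of calculus for Lipschitz functions gives
\[
F=\gamma\,\partial\ell(-M,\cdot)+\int_{-M}^M\gamma\,\ind\{\theta>c\}\,\partial^2\ell(c,\cdot)\,dc-\frac{\gamma^2}4.
\]
That is, $F(Z)=\int v_s(T)\,w_s(Z)\,\mu(ds)$, where the measure $\mu$ has total mass $K$ and three parts:
\begin{center}
\begin{tabular}{llll}
\toprule
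index $s$ & mass & $v_s$ & $w_s$\\
\midrule
first atom & $M+2LM$ & $\gamma$ & $\partial\ell(-M,\cdot)/(M+2LM)$\\
$c\in[-M,M]$ & $L\,dc$ & $\gamma\,\ind\{\theta>c\}$ & $\partial^2\ell(c,\cdot)/L$\\
second atom & $M$ & $\gamma^2/(2M)$ & $-1/2$\\
\bottomrule
\end{tabular}
\end{center}
The weights $w_s(Z_i)$ lie in $[-1,1]$ and do not depend on $(\theta,\gamma)$. Moreover, $|v_s|\le|\gamma|$, so $Q\ge\int v_s^2/(4K)\,\mu(ds)$. Condition on the sample, relabel it so that $T_1\le\dots\le T_n$, and set $u_{s,i}:=v_s(T_i)/(4K)$. Then
\begin{equation}\label{eq:mix}
\sum_i\big[\varepsilon_iF(Z_i)-Q(Z_i)\big]
\le4K\int\sum_i\big[\varepsilon_iw_s(Z_i)u_{s,i}-u_{s,i}^2\big]\,\mu(ds).
\end{equation}

For Theorem~\ref{thm:bins}, every vector $u_s$ lies in $\mathcal V:=\mathcal V_k$, after subdividing blocks if necessary. For Theorem~\ref{thm:iso}, the vector $(\gamma(T_i))_i$ has $J\le B+4M$. Multiplying it by $\ind\{\theta>c\}$ sets an initial segment to zero, which cannot increase $J$. Neither can applying $r\mapsto r^2/(2M)$, which fixes $0$ and is $1$-Lipschitz on $[-M,M]$. So in this case every $u_s$ lies in $\mathcal V:=\mathcal W_b$ with $b=(B+4M)/(4K)$.

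Bound the integrand in \eqref{eq:mix} by its supremum over $\mathcal V$ and average over the signs. The result is at most $4K^2\Rad(\mathcal V)$, so \eqref{eq:sym} yields
\[
\E\,\CalErr\le\frac{16K^2\,\Rad(\mathcal V)+2MD}{n}.
\]
Lemma~\ref{lem:walk}(a) now gives Theorem~\ref{thm:bins}. Lemma~\ref{lem:walk}(b) gives Theorem~\ref{thm:iso}, since $24\cdot4^{-2/3}<10$.
\end{proof}

\end{document}
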